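# SAME DATA, DIFFERENT GENERATOR: HOW THE TRAINING PATH DECIDES WHAT CONSISTENCY TUNING LEARNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistency tuning needs a density $p$ of training noise levels, called the training path. If every level has its own weights, the path changes the speed of training but not its result. We determine its effect when levels share weights. Our network is a frozen full-rank ReLU trunk followed by an unrestricted head, trained with the squared loss in the limit of small gaps. With levels scaled to $[0,1]$, we prove the following. (i) For every such trunk, the generated distribution $\mu$ and the data distribution $\rho$ satisfy $p(0)\rho(A)\le p(1)\mu(A)+V_-$ on every set $A$, where $V_-$ is the total decrease of $p$. Falling paths therefore never leave the support of the data, and rising paths never lose a mode. (ii) On a finite data set this is the only constraint: some trunk produces, to any accuracy, any reweighting of the data that obeys it. (iii) The worst-case total variation error of a path has a closed form, which we call its tilt. It is zero only for the uniform path, and it is one for the standard lognormal profile. (iv) Every non-uniform path is already biased for a network that merely ignores the noise level, and we compute the factor by which it misweights a rare mode.

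## 1 INTRODUCTION

A consistency model turns noise into an image in one pass (Song et al., 2023). It is trained on pairs of neighbouring noise levels, called links, and the output at the lower level serves as the target for the upper one. The training path says how often each link is trained. Easy Consistency Tuning (ECT; Geng et al., 2025) uses a lognormal path. Uniform Consistency Tuning (UCT; Anonymous, 2027) mixes in uniform draws.

Anonymous (2027) asks which path gives the best generator, and answers in a chain model where each level has a separate output. All positive paths then lead to the same generator, and a quantity called the resistance measures how slowly they reach it. A network, however, uses the same weights at all levels. When it maps inputs from different levels to the same features, it must reconcile their targets, and the path decides how much each target counts. The path can then change the generator itself, and longer training does not undo the change.

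We characterise this effect. We split the network into a trunk, which may discard information and confuse levels, and a head that sees only the trunk's features. The ideal consistency map need not be a function of these features, so bounds that compare the network with that map do not apply. We instead follow the flow of probability through feature space. Levels at which the path falls act as sources of this flow, and levels at which it rises act as sinks. Their total strength turns out to be exactly what a trunk can exploit.

Our contributions are as follows. (i) Guarantee: we prove an inequality between the generator and the data that holds for every path and every admissible trunk (Theorem 1). It assumes neither a small loss nor any smoothness of the trained head. (ii) Converse: on finite data, every reweighting allowed by the inequality can be produced (Theorem 2). Together these give the exact worst-case error of every path, and the uniform path is its unique minimiser (Corollary 3). (iii) A natural example: we compute the bias of a network without noise conditioning (Theorem 4).

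## 2 PRELIMINARIES AND RELATED WORK

**Noise levels and training paths.** Let $x_0\sim\rho$ be a data point in $\mathbb R^d$, let $z$ be independent standard Gaussian noise, and let $x_t=x_0+tz$ have density $\rho_t$ for $t>0$. We rescale the data so that generation starts at level $1$. A **training path** is a positive Lipschitz probability density $p$ on $[0,1]$. Its **fall** and **rise** are

$$V_-=\int_0^1 (p')_-\,dt,\qquad V_+=\int_0^1 (p')_+\,dt,\qquad\text{so that}\quad p(1)+V_-=p(0)+V_+ .$$

We write $\mathrm{TV}(\mu,\rho)=\sup_A|\mu(A)-\rho(A)|$, and sg for the stop-gradient.

**Guarantees for consistency training.** Shen et al. (2026) and Nath et al. (2026) study stop-gradient training of flow maps over unrestricted functions and prove convergence to the ideal map. Li et al. (2025) bound the generator's error given bounds on approximation and estimation errors. Wang et al. (2026) prove finite-sample rates for MeanFlow with a spline class that approximates the ideal map. In all of these the network can come close to that map.

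**Networks without noise conditioning.** The closest work is that of Lee et al. (2026). They average the probability flux over time and prove that the resulting autonomous flow carries noise exactly to smooth data on a manifold of codimension at least two. They also show that a stop-gradient update vanishes at the end-point map of this flow, and that the loss of Equilibrium Matching can bias the generated distribution. Related autonomous flows underlie Poisson flow models (Xu et al., 2022) and the construction of Dacorogna & Moser (1990). The flow-matching theorem of Lee et al. corresponds to the identity trunk and the uniform path. We treat general trunks and paths, and we analyse the output of training.

**Temporal-difference learning.** When states are confused, temporal-difference learning evaluates an averaged Markov chain (Singh et al., 1994). Its fixed point can be arbitrarily poor under off-policy sampling (Kolter, 2011). We give the exact size of the corresponding effect on a generated distribution.

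## 3 A CHAIN MODEL WITH SHARED WEIGHTS

The network is $f(x,t)=g(h(x,t))$ for $t>0$, with the usual boundary condition $f(x,0)=x$. The **trunk** $h:\mathbb R^d\times[0,1]\to\mathbb R^k$ is frozen, and the **head** $g:\mathbb R^k\to\mathbb R^d$ is any bounded Borel map. We write $H_t=h(x_t,t)$ for the features and $\nu_t$ for their distribution. The trunk may use the level, but the head learns about it only through $H_t$.

There are $N$ links, and level $t$ is paired with $\tau(t)=\max\{t-1/N,0\}$. The loss is

$$\tfrac12\,\mathbb E_{x_0,z,\,t\sim p}\big\|f(x_t,t)-\operatorname{sg}f(x_{\tau(t)},\tau(t))\big\|^2 .$$

Training is gradient flow for $g$ in the $L^2$ space of the training features. At training time $s$,

$$\partial_s g_s(y)=\mathbb E\big[f_s(x_{\tau(t)},\tau(t))\,\big|\,H_t=y\big]-g_s(y).\tag{1}$$

The conditional expectation also averages over $t\sim p$. If the features determine the level, $p$ drops out of (1) and cannot affect the end point, as in the chain model of Anonymous (2027).

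**Assumptions.** We call a trunk **admissible** for $\rho$ if the following hold.

- (A1) The trunk is continuous and affine on each of finitely many polyhedra, and on each of them $\partial_xh$ has rank $k$.
- (A2) The support of $\rho$ is bounded and lies in a finite union $E$ of affine subspaces of dimension at most $k-2$.
- (A3) The map $h(\cdot,0)$ is injective on the support of $\rho$.

Continuous piecewise affine maps are exactly ReLU networks (Arora et al., 2018). A random leaky-ReLU network satisfies (A1) almost surely if $k\le d$, all widths are at least $k$, and the weights have a joint density. Indeed, for each activation pattern, a $k\times k$ minor of the Jacobian is a nonzero polynomial in the weights. On a finite data set such a network is almost surely admissible for any $2\le k\le d$. Any bounded data satisfy (A2) with $k=d$ once two zero coordinates are appended.

**The generator.** Fix a ball that contains the data. For each $N$, start (1) from any head with values in this ball, and train for a time $s_N$ with $s_N/N\to\infty$. Here $N$ is the resistance of a chain with unit rates. A **limit generator** is any weak limit point, as $N\to\infty$, of the distributions of $g_{s_N}(H_1)$. Limit generators exist because the head stays in the ball (Appendix A.2).

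Generation thus starts from $\rho_1$. A Gaussian start $\gamma$ changes the output by at most $\mathrm{TV}(\rho_1,\gamma)$, whatever the path.

## 4 THEORY OF END POINTS

We ask what a path guarantees for every trunk, whether it guarantees anything more, and whether its bias appears without a specially designed trunk. Appendix A gives the proofs.

**Theorem 1 (What a training path guarantees).** *For every training path and every admissible trunk, every limit generator $\mu$ satisfies*

$$p(0)\,\rho(A)\;\le\;p(1)\,\mu(A)+V_-\qquad\text{for all Borel sets }A.\tag{2}$$

*In particular:*

*(i) if $p$ is non-increasing, then $\mu\le \frac{p(0)}{p(1)}\rho$;*

*(ii) if $p$ is non-decreasing, then $\mu\ge \frac{p(0)}{p(1)}\rho$;*

*(iii) if $p$ is uniform, then $\mu=\rho$.*

By (i), a path that favours low levels generates only points in the support of the data, although it may omit some. By (ii), a path that favours high levels keeps a fixed share of every mode.

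For the proof, we pool the motion of the features over all levels into one flux, weighted by $p$. Read from noise towards data, this flux receives mass $p(1)$ at the start level and mass $V_-$ at levels where $p$ falls. It delivers $p(0)\rho$ to the data. All but $V_-$ of what reaches a set $A$ must therefore come from the start level.

The difficulty is to show that the trained head follows this flux. Each application of (1) averages targets that belong to different images, and blur could build up over $N$ links. The flux is also discontinuous and may have closed orbits and traps. We prove that it has locally bounded variation away from the clean features, so that the renormalisation theorem of Ambrosio (2004) applies. A second head, which predicts $\|x_0\|^2$, then shows that the part of the flow that reaches the data carries no blur.

**Theorem 2 (Nothing more is guaranteed).** *Let $p$ be a training path. Let $\rho$ have finite support, and suppose that three coordinates vanish on it. Let $\mu$ be any distribution on this support that satisfies (2). For every $\delta>0$ there is an admissible trunk with $k=2$ for which every limit generator is within $\delta$ of $\mu$ in total variation.*

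The condition on coordinates can always be met by padding. The trunk gives each data point its own region of the plane. It uses the noise in the spare coordinates to distribute inputs among these regions, with one distribution at the start level, a second where $p$ falls and a third where $p$ rises. Condition (2) is what allows the pooled flux between regions to cancel. Training then assigns each region its own data point, whatever share of the starts the region receives.

**Corollary 3 (The exact worst-case error of a path).** *The supremum of $\mathrm{TV}(\mu,\rho)$ over all dimensions, data, admissible trunks and limit generators equals*

$$\operatorname{tilt}(p)=\min\Big\{1,\ \frac{\max\{V_-,V_+\}}{\max\{p(0),p(1)\}}\Big\}.\tag{3}$$

*It is zero if and only if $p$ is uniform.*

Like the resistance, the tilt depends on the path alone. If $V_-\ge p(0)$, then (2) holds for every $\mu$. By Theorem 2, training can then end at a generator that almost always returns the same image, even though the trunk separates all clean images.

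The trunks of Theorem 2 are designed to do harm. The next result concerns the simplest shared trunk, which passes on the noisy input and omits the level.

**Theorem 4 (Every non-uniform path misweights a rare mode).** *Let $d=k=2$, $h(x,t)=x$ and $\rho=(1-\varepsilon)\delta_0+\varepsilon\delta_b$, with $\|b\|=r>0$. For any choice of limit generators $\mu_\varepsilon$,*

$$\lim_{\varepsilon\to0}\frac{\mu_\varepsilon(\{b\})}{\varepsilon}=\frac{p(0)}{\mathbb E\big[\,p(r/\|z\|)\ \big|\ \|z\|>r\big]}.\tag{4}$$

*This factor equals $1$ for all $r$ only if $p$ is uniform.*

The denominator is the average weight of the levels at which the noise reaches the distance between the modes. As $r\to\infty$ the factor tends to $p(0)/p(1)$. The constants in parts (i) and (ii) of Theorem 1 are therefore already sharp for this trunk.

## 5 WHICH TRAINING PATHS ARE SAFE

Table 1 evaluates (3), which is unchanged when $p$ is multiplied by a constant or its interval is rescaled. For ECT and UCT we take as the profile of $p$ their densities on $[0.002,5]$, the range studied by Anonymous (2027). ECT's lognormal has log-mean $-1.1$ and log-standard deviation $2$. Its density rises from $3.79$ to $4.43$ and then falls to $0.016$.

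Table 1: **The tilt of five training paths.**

| Path | $p(0)$ | $p(1)$ | $V_-$ | Tilt | Guarantee from (2) |
|---|---|---|---|---|---|
| Uniform | 1 | 1 | 0 | 0 | $\mu=\rho$ |
| Linear, falling | 1.5 | 0.5 | 1 | 2/3 | $\mu\le3\rho$ |
| Linear, rising | 0.5 | 1.5 | 0 | 2/3 | $\mu\ge\rho/3$ |
| ECT profile | 3.79 | 0.016 | 4.41 | 1 | none |
| UCT profile | 2.89 | 0.062 | 3.31 | 1 | none |

UCT's uniform draws roughly halve the resistance (Anonymous, 2027), but they leave the tilt at its maximum. Making a path fast and making it robust to weight sharing are different requirements.

The tilt is a worst case and does not predict FID. ECT and UCT use an unsquared loss, a skip connection and a trained trunk, and in the short runs of Anonymous (2027) the purely uniform path does worse than the mixture. Our results use population gradients and an unrestricted head, and they give no rate in $N$.

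## 6 CONCLUSION

When noise levels share weights, the training path affects which generator consistency tuning learns. In our model a single inequality describes this effect for every admissible ReLU trunk, and on finite data it determines which reweightings can occur. The resulting worst-case error is the tilt of the path, and only the uniform path makes it vanish. Rates in the number of links, trained trunks and the unsquared loss remain open.

## A PROOFS

**Relation to earlier results.** The walker of Appendix A.2 extends that of Anonymous (2027) from levels to features, where it becomes the averaged chain of Singh et al. (1994). The pooled flux is a weighted, feature-space form of the current of Lee et al. (2026), who also use flux balance over basins. Using renormalisation to turn weak convergence into strong convergence goes back to DiPerna & Lions (1989). We use two published theorems of analysis.

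**Renormalisation** (Ambrosio, 2004, Theorem 3.5, time-independent case). *Let $O\subset\mathbb R^k$ be open, and let $J\in BV_{\rm loc}(O;\mathbb R^k)$ have $\operatorname{div}J\in L^1_{\rm loc}(O)$. If $u\in L^\infty(O)$ satisfies $\operatorname{div}(uJ)=u\operatorname{div}J$ in distributions, then so does $\beta(u)$ for every $\beta\in C^1(\mathbb R)$.*

**Convergence of images** (Alexandrova et al., 1999). *Let $F_n\to F$ in $W^{1,q}_{\rm loc}(\mathbb R^m;\mathbb R^m)$ with $q\ge m$, and let $\det DF\ne0$ almost everywhere. Then the images under $F_n$ of any finite absolutely continuous measure converge in total variation to its image under $F$.*

### A.1 The flux of a ReLU trunk

We identify absolutely continuous measures with their densities. Define the **flux** $J$, through bounded Borel vector fields $v$, and the **net source** $\omega$ by

$$\int v\cdot J\,dy=\mathbb E\int_0^1p(t)\,v(H_t)\cdot\dot H_t\,dt,\qquad \omega=p(1)\nu_1-\int_0^1p'(t)\,\nu_t\,dt .$$

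Let $Z=h(E\times\{0\})$. It is a finite union of closed polyhedra $Z_i$ of dimension at most $k-2$, and it contains $H_0$. Put

$$\chi_\delta(y)=\min\{1,(\operatorname{dist}(y,Z)/\delta-1)_+\}.$$

**Lemma 5.** *For an admissible trunk:*

*(a) $\nu_t$ has a density for $t>0$, and $\nu_t\to\nu_1$ in $L^1$ as $t\to1$. Moreover $J,\omega\in L^1$.*

*(b) $J\in BV_{\rm loc}(\mathbb R^k\setminus Z)$.*

*(c) $\int(J\cdot\nabla\chi_\delta)_-\,dy\to0$ as $\delta\to0$.*

*Proof.* (a) Take the pieces of $h$ to be full-dimensional with disjoint interiors. On a piece $P$, write $h(x,t)=Lx+tb+c$, and let $P_t$ be the slice of $P$ at level $t$. Because $L$ is onto, the image of $\rho_t1_{P_t}$ has a density. As $t\to1$, $\rho_t1_{P_t}\to\rho_11_{P_1}$ in $L^1$. Taking images under $L$ does not increase $L^1$ distances, and translation is continuous in $L^1$. Summing over pieces gives $\nu_t\to\nu_1$. Finally, $p'$ is bounded and $\|\dot H_t\|\le C(1+\|z\|)$, so $J$ and $\omega$ are integrable.

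(b) Since $\mathbb E[z\mid x_t=x]\,\rho_t(x)=-t\nabla\rho_t(x)$, the flux is the image under $h$ of the vector density

$$p(t)\,Dh(x,t)\,\big(-t\nabla\rho_t(x),\ \rho_t(x)\big)\tag{5}$$

on $\mathbb R^d\times[0,1]$. Let $\zeta\in C_c^\infty(\mathbb R^k\setminus Z)$. As $h$ is Lipschitz, $\zeta\circ h$ vanishes within a positive distance of $\operatorname{supp}\rho\times\{0\}$. Outside that neighbourhood, $\rho_t(x)$ and its derivatives are bounded and decay like a Gaussian in $x$.

On each piece, the product of $\zeta\circ h$ and (5) is therefore a Lipschitz function that decays rapidly together with its gradient. Extended by zero outside the polyhedron, it belongs to $BV(\mathbb R^{d+1})$. Its image under a surjective affine map is obtained by an affine change of variables followed by integrating out coordinates. Both operations preserve $BV$, so $\zeta J\in BV$.

(c) We first show that almost surely $H_t\notin Z$ for all $t>0$. By (A1), $h^{-1}(Z)$ lies in finitely many affine subspaces of $\mathbb R^{d+1}$ of codimension at least two. The line $(x_0,0)+t(z,1)$ meets such a subspace $M$ at a positive $t$ only if $(z,1)$ lies in the linear span of $M-(x_0,0)$. This span is a proper subspace, so the event has probability zero.

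The path $H_t$ is affine on each of a bounded number of intervals, and on each of them every $\operatorname{dist}(H_t,Z_i)$ is convex. The total variation of $t\mapsto\chi_\delta(H_t)$ is therefore bounded by a constant independent of $\delta$ and of the path.

Near $t=0$, the distance to $Z$ is a minimum of nonnegative convex functions that vanish at $0$, so it is non-decreasing. On the rest of $[0,1]$ it is bounded away from zero. Hence, for almost every path, $\chi_\delta(H_t)$ is non-decreasing once $\delta$ is small.

By (a) and Rademacher's theorem, the chain rule holds for any Lipschitz function of $H_t$, for almost every $(x_0,z,t)$. Dominated convergence now gives

$$\int(J\cdot\nabla\chi_\delta)_-\,dy\le\mathbb E\int_0^1p(t)\Big(\frac{d}{dt}\chi_\delta(H_t)\Big)_-dt\to0.\qquad\square$$

### A.2 The limit of training

Let the data and the initial heads take values in the ball of radius $B$ about the origin. For $x$ in this ball and a Borel set $A$, put

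$$\hat x=(x,\|x\|^2),\qquad \hat A=\{\hat x:x\in A,\ \|x\|\le B\},$$

$$K=\{(u,w):\|u\|\le B,\ \|u\|^2\le w\le4B^2\}.$$

The set $K$ is compact and convex. For $\|v\|\le B$, the affine function

$$D_v(u,w)=w-2u\cdot v+\|v\|^2=\|u-v\|^2+(w-\|u\|^2)$$

is nonnegative on $K$ and vanishes there only at $\hat v$.

**Lemma 6.** *For every limit generator $\mu$ of an admissible trunk there is a Borel map $U:\mathbb R^k\to K$ such that*

$$\mu(A)\ge\nu_1\{U\in\hat A\}\quad\text{for all Borel sets }A,\tag{6}$$

*and, for all bounded Borel $\beta:K\to\mathbb R$ and all bounded Lipschitz $\zeta:\mathbb R^k\to\mathbb R$,*

$$\int\beta(U)\,(\zeta\omega-J\cdot\nabla\zeta)\,dy=p(0)\,\mathbb E\big[\zeta(H_0)\,\beta(\hat x_0)\big].\tag{7}$$

*Proof.* **Step 1: a walker on the features.** Fix $N$. A walker at $y$ waits for an $\mathrm{Exp}(1)$ time and then draws $(x_0,z,t)$ from its conditional distribution given $H_t=y$. If $t>1/N$, it moves to $H_{\tau(t)}$. Otherwise it stops and returns $X=x_0$. Let $Y_s$ be its position and $\Theta$ its stopping time. Conditioning on the first wait shows that the solution of (1) is

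$$g_s(y)=\mathbb E_y\big[X\,1\{\Theta\le s\}+g_0(Y_s)\,1\{\Theta>s\}\big].$$

In particular, $g_s$ stays in the ball. The version of the conditional distribution does not matter. Since $p>0$, the features of the lower level on $\{t>1/N\}$ are absolutely continuous with respect to the training features, and by Lemma 5(a) so is $\nu_1$.

Define the $K$-valued maps

$$U^s(y)=\mathbb E_y\big[\hat X\,1\{\Theta\le s\}+(0,4B^2)\,1\{\Theta>s\}\big],\qquad U_N=\frac1{s_N}\int_0^{s_N}U^s\,ds .$$

We have $D_v(\hat X)=\|X-v\|^2$. Also $D_v(0,4B^2)\ge4B^2$, which bounds every squared distance in the ball. Jensen's inequality therefore gives $\|g_{s_N}(y)-v\|^2\le D_v(U^s(y))$ for every $s\le s_N$. Averaging over $s$,

$$\|g_{s_N}(y)-v\|^2\le D_v(U_N(y))\qquad\text{for all }y\text{ and all }\|v\|\le B.\tag{8}$$

**Step 2: (7) for affine $\beta$.** Put $G_t=U_N(H_t)$ for $t>0$ and $G_0=\hat x_0$. The map $U^s$ solves (1) with boundary value $\hat x_0$ in place of $x_0$. Averaging that equation over $s$ gives

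$$\mathbb E[G_{\tau(t)}-G_t\mid H_t]=\frac{(U^{s_N}-U^0)(H_t)}{s_N}=o(1/N),$$

uniformly. Multiply by $N\zeta(H_t)$ and take expectations. With $\psi(t)=p(t)\zeta(H_t)$, a shift of the integration variable yields

$$N\,\mathbb E\!\int_{1-1/N}^1\!\psi\,G_t\,dt\;-\;N\,\mathbb E\!\int_0^{1/N}\!\psi\,\hat x_0\,dt\;-\;\mathbb E\!\int_0^{1-1/N}\!N\{\psi(t+1/N)-\psi(t)\}\,G_t\,dt\;\to\;0 .$$

By Lemma 5(a), the first term is $p(1)\int\zeta U_N\,d\nu_1+o(1)$. The second tends to $p(0)\mathbb E[\zeta(H_0)\hat x_0]$.

The path $\psi$ is Lipschitz with an integrable constant, so its difference quotients converge in $L^1(dt\otimes\mathbb P)$ to $p'\zeta(H_t)+p\,\nabla\zeta(H_t)\cdot\dot H_t$. As $G_t$ is bounded uniformly in $N$, we obtain

$$\int U_N\,(\zeta\omega-J\cdot\nabla\zeta)\,dy\to p(0)\,\mathbb E[\zeta(H_0)\hat x_0].$$

Within the subsequence that defines $\mu$, choose a further one along which $U_N\to U$ weakly-$*$ in $L^\infty(\mathbb R^k)$. The limit takes values in $K$ by convexity, and it satisfies (7) for linear $\beta$. For $\beta=1$, (7) is the expectation of $\int_0^1\dot\psi\,dt=\psi(1)-\psi(0)$.

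**Step 3: nonlinear $\beta$ away from $Z$.** Let $O=\mathbb R^k\setminus Z$. For $\zeta\in C_c^\infty(O)$ the right side of (7) is zero. Step 2 thus says that $\operatorname{div}J=-\omega$ on $O$, and that each coordinate $u$ of $U$ solves $\operatorname{div}(uJ)=u\operatorname{div}J$ there.

The bounded solutions of this equation form a linear space that contains the constants and is closed under uniform limits. By Lemma 5(b) and renormalisation, the space is closed under squaring, and hence under products. By the Weierstrass theorem it contains $\beta(U)$ for every continuous $\beta$.

For such $\beta$, the left side of (7) therefore vanishes on test functions in $C_c^\infty(O)$. Since $J,\omega\in L^1$, cutting off and mollifying extends this to $\zeta\chi_\delta$ for any bounded Lipschitz $\zeta$. Expanding $\nabla(\zeta\chi_\delta)$ and using that $Z$ is a null set gives

$$\int\beta(U)(\zeta\omega-J\cdot\nabla\zeta)\,dy=\lim_{\delta\to0}\int\beta(U)\,\zeta\;J\cdot\nabla\chi_\delta\,dy .\tag{9}$$

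**Step 4: the boundary values.** By Lemma 5(c), we may replace $J\cdot\nabla\chi_\delta$ in (9) by its positive part. Taking $\beta=1$ shows that the measures $(J\cdot\nabla\chi_\delta)_+\,dy$ converge weakly to $p(0)\nu_0$. Along a sequence $\delta\to0$, their images under $y\mapsto(y,U(y))$ are therefore tight. Let $\Pi$ be a weak limit point. It is a nonnegative measure on $\mathbb R^k\times K$ with first marginal $p(0)\nu_0$, and (9) equals $\int\zeta(y)\beta(c)\,\Pi(dy,dc)$.

For affine $\beta$, Step 2 gives

$$\int\zeta(y)\beta(c)\,\Pi(dy,dc)=p(0)\,\mathbb E[\zeta(H_0)\beta(\hat x_0)].$$

This is an identity between finite signed measures in $y$, so it holds for all bounded Borel $\zeta$.

By (A3), $x_0=\xi(H_0)$ for a Borel map $\xi$ into the ball. The function $D_{\xi(y)}(c)$ is a finite sum of products of a bounded function of $y$ and an affine function of $c$. Hence

$$\int D_{\xi(y)}(c)\,\Pi(dy,dc)=p(0)\,\mathbb E\,D_{x_0}(\hat x_0)=0 .$$

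It follows that $c=\widehat{\xi(y)}$ for $\Pi$-almost every $(y,c)$. Thus $\Pi$ is $p(0)$ times the distribution of $(H_0,\hat x_0)$, which proves (7) for continuous $\beta$. For fixed $\zeta$, both sides of (7) integrate $\beta$ against a finite signed measure on $K$, so (7) holds for bounded Borel $\beta$.

**Step 5: proof of (6).** Let $S=\{U\in\hat A\}$, and write $U=\hat u$ on $S$. By (8) and weak-$*$ convergence,

$$\int_S\|g_{s_N}-u\|^2\,d\nu_1\le\int_SD_{u(y)}(U_N(y))\,\nu_1(dy)\to\int_SD_{u(y)}(U(y))\,\nu_1(dy)=0 .$$

Hence $\mu$ dominates the image of $\nu_1|_S$ under $u$. This image has mass $\nu_1(S)$ and is carried by $A$. $\square$

### A.3 Proof of Theorem 1

Take $\zeta=1$ and $\beta=1_{\hat A}$ in (7), and let $S=\{U\in\hat A\}$. By (6),

$$p(0)\rho(A)=p(1)\nu_1(S)-\int_0^1p'(t)\,\nu_t(S)\,dt\le p(1)\mu(A)+V_- .$$

If $p$ is non-increasing, then $V_-=p(0)-p(1)$, and (2) for the complement of $A$ gives (i). If $p$ is non-decreasing, then $V_-=0$, which gives (ii). Part (iii) follows from either. $\square$

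### A.4 Proof of Theorem 2

Let the data points be $a_1,\dots,a_n$, with masses $m_j>0$ under $\rho$ and $\mu_j$ under $\mu$. By (2), the number $\sigma=V_--\sum_j(p(0)m_j-p(1)\mu_j)_+$ is nonnegative. Define $\pi^-$ and $\pi^+$ by

$$V_-\pi_j^-=(p(0)m_j-p(1)\mu_j)_++\sigma m_j,\qquad V_+\pi_j^+=(p(0)m_j-p(1)\mu_j)_-+\sigma m_j .$$

The right sides sum to $V_-$ and $V_+$, so $\pi^-$ and $\pi^+$ are probability vectors. If $V_-$ or $V_+$ is zero, choose the corresponding vector freely. Then

$$p(1)\mu_j+V_-\pi_j^--V_+\pi_j^+=p(0)m_j .\tag{10}$$

**Step 1: a Lipschitz trunk.** Take distinct unit vectors $e_1,\dots,e_n\in\mathbb R^2$, and let $\mathcal S$ be the star with arms $[0,e_j]$. Choose $\eta>0$ and $\zeta_j\in C_c^\infty(\mathbb R^2)$ such that $\zeta_j=1$ within $2\eta$ of $e_j$ and $\zeta_j=0$ within $2\eta$ of every other arm.

Write $x=(x',x'',x''')\in\mathbb R^{d-3}\times\mathbb R\times\mathbb R^2$, where $x''$ and $x'''$ vanish on the data, and put

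$$Q=x''/t,\qquad W=x'''/\sqrt{t^2+\|x'''\|^2}.$$

Along $x_t$ these two variables do not depend on $t>0$. They are independent of each other and of the path $x_t'$, and $W$ has a density on the unit disc. Let $\ell:\mathbb R^{d-3}\to\mathcal S$ be a Lipschitz map that equals $e_j$ within a distance $c_0>0$ of $a_j'$. A sum of bumps with disjoint supports provides one.

For small $\epsilon>0$, put

$$\Gamma(x,t)=\begin{cases}\min\{1,\,2-2t/\epsilon\}\,\ell(x'),&t\le\epsilon,\\ \gamma(Q,t),&t\ge\epsilon,\end{cases}\qquad h^\circ=\Gamma+\eta\min\{2t/\epsilon,1\}\,W .$$

Here $\gamma:\mathbb R\times[\epsilon,1]\to\mathcal S$ is Lipschitz, has compact support and vanishes at $t=\epsilon$. We choose it so that the distribution of $\Gamma_t=\Gamma(x_t,t)$ is within $\epsilon$ in total variation of:

- $\sum_j\mu_j\delta_{e_j}$ at $t=1$;
- $\sum_j\pi_j^-\delta_{e_j}$ where $p'(t)<0$, and $\sum_j\pi_j^+\delta_{e_j}$ where $p'(t)\ge0$, except on a set of levels of measure at most $2\epsilon$.

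To construct $\gamma$, approximate $\{p'<0\}$ in measure by finitely many intervals, and reserve a short last interval for $\mu$. Over each interval of levels, cut the $Q$-axis at the Gaussian quantiles of the required probability vector. On each resulting rectangle, let $\gamma$ be the corresponding $e_j$ times a cutoff. The cutoff equals $1$ except for large $|Q|$ and near the edges other than $t=1$, where it falls to zero.

The map $h^\circ$ is bounded and Lipschitz, and $h^\circ(a_j,0)=e_j$.

**Step 2: the flux between regions cancels.** Let $\kappa_j$ be the density of $e_j+\eta W$. We claim that, for $h^\circ$, the quantities

$$\Big\|\nu_1-\sum_i\mu_i\kappa_i\Big\|_{L^1},\qquad\Big\|\omega-p(0)\sum_im_i\kappa_i\Big\|_{L^1},\qquad\|J\cdot\nabla\zeta_j\|_{L^1}\tag{11}$$

tend to zero as $\epsilon\to0$. For the first two, this follows from the choice of $\gamma$, the boundedness of $p'$ and (10).

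For the third, we bound

$$\mathbb E\int_0^1p(t)\,v(H_t)\,\nabla\zeta_j(H_t)\cdot\dot H_t\,dt$$

uniformly over Borel $v$ with $|v|\le1$. Replacing $H_t$ by $\Gamma_t+\eta W$ changes the path only for $t\le\epsilon/2$. If $\epsilon\|z\|\le c_0$, both paths stay within $\eta$ of one tip during this time, and $\nabla\zeta_j=0$ there. Otherwise both have length at most $C(1+\epsilon\|z\|)$ during this time, with $C$ independent of $\epsilon$. The replacement therefore costs $o(1)$.

Now condition on $W$, and define on the star

$$\Psi(\lambda e_i)=\int_0^\lambda(v\nabla\zeta_j)(\lambda'e_i+\eta W)\cdot e_i\,d\lambda' .$$

This function is bounded by $\|\nabla\zeta_j\|_\infty$ and vanishes on all arms except the $j$-th. By the one-dimensional chain rule on each arm, the integral over $t$ equals $\int_0^1p(t)\frac d{dt}\Psi(\Gamma_t)\,dt$. The path $\Gamma_t$ is independent of $W$. Integrating by parts, the conditional expectation of this integral is

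$$\Psi(e_j)\,\big\{p(1)\mu_j-p(0)m_j+V_-\pi_j^--V_+\pi_j^+\big\}+O(\epsilon),$$

which is $O(\epsilon)$ by (10). This proves the claim.

**Step 3: a ReLU trunk.** Fix $\epsilon$ and approximate $h^\circ$ as follows.

1. Extend it to $t>1$ by $h^\circ(x,1)$, and mollify with a kernel that averages only over levels at or above $t$.
2. Cut the result off at a large radius in $x$.
3. Interpolate it on a fine regular triangulation.
4. Add $\lambda x'''$ for a small $\lambda$.

On each piece, the determinant of the Jacobian in $x'''$ is a monic quadratic in $\lambda$. All but finitely many $\lambda$ therefore give (A1). We obtain uniformly Lipschitz maps $h_l\to h^\circ$, converging locally uniformly and in $W^{1,3}_{\rm loc}$, both on $\mathbb R^d\times[0,1]$ and on the slice $t=1$. For large $l$ they are admissible and satisfy $\zeta_j(h_l(a_i,0))=1\{i=j\}$.

For $t>0$, the Jacobian of $h^\circ$ in $x'''$ is invertible. After passing to a subsequence, $h_l\to h^\circ$ in $W^{1,3}_{\rm loc}$ as functions of $x'''$, for almost every value of the other coordinates. Convergence of images and Fubini's theorem then show that the image under $h_l$ of any fixed integrable density converges in $L^1$ to its image under $h^\circ$. The same holds on the slice $t=1$.

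This gives convergence of $\nu_1$ and $\omega$. It also gives convergence of $J$, because the densities (5) converge in $L^1$. Hence there are admissible trunks for which all quantities in (11) are arbitrarily small.

**Step 4: conclusion.** For such a trunk, let $\mu'$ be any limit generator, and take $U$ from Lemma 6. Apply (7) with $\zeta=\zeta_j$ and with $\beta$ the indicator of $K\setminus\{\hat a_j\}$. The right side is zero. By (11), the left side is $p(0)m_j\,\kappa_j\{U\ne\hat a_j\}+o(1)$, uniformly in $U$. Thus $\kappa_j\{U=\hat a_j\}=1-o(1)$, and (6) gives $\mu'(\{a_j\})\ge\mu_j-o(1)$ for every $j$. Since the $\mu_j$ sum to one, $\mathrm{TV}(\mu',\mu)=o(1)$. $\square$

### A.5 Proof of Corollary 3

If $p(0)\ge p(1)$, then $V_-\ge V_+$, and (2) gives $p(0)\{\rho(A)-\mu(A)\}\le V_-$. If $p(0)<p(1)$, then $V_+>V_-$, and (2) gives

$$p(1)\{\rho(A)-\mu(A)\}\le V_-+\{p(1)-p(0)\}\rho(A)\le V_+ .$$

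This proves the upper bound.

For the lower bound, let $p$ be non-uniform and apply Theorem 2 to two data points. Let the first have mass $m$ under $\rho$ and $m'$ under $\mu$. Each of the following choices satisfies (2).

- If $V_-\ge p(0)$, take $m'=0$ and $m\uparrow1$. The error tends to $1$.
- If $V_-<p(0)$ and $p(0)\ge p(1)$, take $m'=0$ and $m=V_-/p(0)$. The error is $V_-/p(0)$.
- If $V_-<p(0)<p(1)$, take $m'=(p(0)-V_-)/p(1)=1-V_+/p(1)$ and $m\uparrow1$. The error tends to $V_+/p(1)$.

In each case this matches (3). The tilt vanishes exactly when $V_-=V_+=0$. $\square$

### A.6 Proof of Theorem 4

The trunk is admissible with $Z=\{0,b\}$, and we may take $b=(r,0)$. Put

$$\Omega(l)=\int_0^1p(t)\,\frac{l^2}{t^3}\,e^{-l^2/2t^2}\,dt=\mathbb E\big[p(l/\|z\|);\ \|z\|>l\big],\qquad\Omega(0)=p(0).$$

This function is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Moreover, $\Omega(l)e^{l^2/2}$ lies between $\min p$ and $\max p$. The flux is

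$$J(x)=\frac{1-\varepsilon}{2\pi}\,\Omega(\|x\|)\frac{x}{\|x\|^2}+\frac{\varepsilon}{2\pi}\,\Omega(\|x-b\|)\frac{x-b}{\|x-b\|^2}.$$

Let $\mathcal B_a$ be the set of points whose trajectory under $\dot x=-J(x)$ converges to $a\in Z$.

**Step 1: the limit head on a basin.** Near $a$ we have $J(x)\cdot(x-a)\ge c>0$ and $|\omega(x)|\le C/\|x-a\|$. Let $\zeta=(l_0-\|x-a\|)_+$. For small $l_0$, the function $\zeta\omega-J\cdot\nabla\zeta$ is positive on the punctured disc of radius $l_0$ about $a$. With $\beta$ the indicator of $K\setminus\{\hat a\}$, the right side of (7) is zero. Hence $U=\hat a$ almost everywhere on this disc.

Off $Z$ the field $J$ is smooth and $J\cdot\nabla U=0$ in distributions, so $U$ is invariant under the flow, up to null sets. Thus $U=\hat a$ almost everywhere on $\mathcal B_a$, and (6) gives

$$\rho_1(\mathcal B_b)\le\mu_\varepsilon(\{b\})\le1-\rho_1(\mathcal B_0).\tag{12}$$

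**Step 2: the basins.** By symmetry it suffices to consider the upper half-plane. Let $\theta=\arg x$ and $\varphi=\arg(x-b)$, so that $0<\theta<\varphi<\pi$. The velocity is a positive combination of $-x$ and $b-x$. A trajectory therefore stays in the triangle spanned by its start, $0$ and $b$, and its height tends to zero. Along it $\theta$ decreases and $\varphi$ increases, and differentiating the two angles gives

$$\frac{d\theta}{d\varphi}=-\frac{\varepsilon}{1-\varepsilon}\,\frac{\Omega(\|x-b\|)}{\Omega(\|x\|)}.\tag{13}$$

Let $\theta_*$ and $\varphi_*$ be their limits. The height equals both $\|x\|\sin\theta$ and $\|x-b\|\sin\varphi$. The trajectory therefore converges to $0$ if $\theta_*>0$, and to $b$ if $\varphi_*<\pi$.

Start at radius $R\ne r$ and angle $\theta=\varepsilon u$, with $R$ and $u>0$ fixed, and let $\varepsilon\to0$. The initial angle $\varphi_0$ tends to $0$ if $R>r$ and to $\pi$ if $R<r$. On the triangle, the ratio of the two values of $\Omega$ in (13) is at most $M(R)=Ce^{r\max\{R,r\}}$.

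By the law of sines, $\|x-b\|=r\sin\theta/\sin(\varphi-\theta)$. This tends to zero uniformly whilst $\varphi$ stays in a compact subset of $(0,\pi)$. There the ratio tends to $\Lambda=p(0)/\Omega(r)$. Integrating (13),

$$\theta_*/\varepsilon=u-\Lambda(\varphi_*-\varphi_0)+o(1).$$

If $R>r$ and $u<\pi\Lambda$, then $\theta_*\ge0$ forces $\varphi_*<\pi$, and the start lies in $\mathcal B_b$ for small $\varepsilon$. If $R<r$ or $u>\pi\Lambda$, then $\theta_*>0$, and the start lies in $\mathcal B_0$ for small $\varepsilon$. By (13), it also lies in $\mathcal B_0$ whenever $u>2\pi M(R)$ and $\varepsilon\le1/2$.

**Step 3: their masses.** The density $\rho_1$ is at most $e^{-(R-r)_+^2/2}/2\pi$ and tends to $e^{-R^2/2}/2\pi$. We apply dominated convergence in $(R,u)$ and count both half-planes. Both bounds in (12), divided by $\varepsilon$, tend to

$$2\int_r^\infty\pi\Lambda\,\frac{e^{-R^2/2}}{2\pi}\,R\,dR=\frac{p(0)\,e^{-r^2/2}}{\Omega(r)} .$$

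Since $\mathbb P(\|z\|>r)=e^{-r^2/2}$, this is (4).

Finally, the substitution $v=1/(2t^2)$ gives

$$\Omega(r)-p(0)e^{-r^2/2}=r^2\int_{1/2}^\infty\big\{p\big((2v)^{-1/2}\big)-p(0)\big\}\,e^{-r^2v}\,dv .$$

If the factor in (4) is $1$ for all $r$, this Laplace transform vanishes identically, and $p$ is constant. $\square$
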